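# How many sample moments separate model predictive control from sample average approximation?

Claude

*Autonomous unpublished manuscript*

## Abstract

In an inventory problem with independent, identically distributed prices, model predictive control (MPC) is the robust policy against all distributions having the sample mean. We study the robust policy against all distributions on the real line that match the first $k$ moments of $N$ price samples. It is MPC for $k\le3$ and sample average approximation (SAA) for $k\ge2N$. We determine how fast $k$ must grow for this policy to be asymptotically optimal, assuming that the price has a finite mean, its logarithm has a log-concave density, and storage is sometimes worthwhile. If Krein's integral of the price density diverges, any $k\to\infty$ suffices. Otherwise it is necessary and sufficient that $k/\kappa_N\to\infty$, where $N\,\mathbb P[P>\kappa_N^2]=\kappa_N$. For log-normal prices, which their true moments do not determine, $\kappa_N$ is of order $\exp(\sigma\sqrt{(\log N)/2})$. If the fourth moment is infinite and $k=o(\kappa_N)$, the policy performs asymptotically as MPC does. For exponential prices and quadratic storage cost, every $k\ge4$ gives unbounded expected loss as the discount factor approaches 1.

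## 1 Introduction

Keehan, Philpott and Anderson [12] compare SAA and MPC for a merchant who sells a stock at random prices and pays a convex storage cost. They find that MPC can be the better method when prices have a long right tail. To explain this, they show that MPC solves a distributionally robust problem in which only the sample mean is trusted.

One can trust more than the mean, as Scarf [18] does. Since $2N$ moments identify a distribution on $N$ points, SAA is also a robust policy of this kind. The two methods are therefore the ends of one family, which raises the question:

> *How many sample moments must the robust merchant trust before she stops behaving like MPC and starts behaving like SAA?*

The log-normal prices used in [12] make this question delicate, because their distribution is not determined by its moments [8]. The sample moments determine the sample, however, so at some order they must begin to carry information that the true moments lack. We locate this order.

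Mehrotra and Papp [17] study a hierarchy of moment-robust problems running from robust optimization to stochastic programming. Limits on what exact moments can tell a decision-maker are studied in [6, 16]. On a bounded interval, $k$ moments determine a distribution to within a Wasserstein distance of order the length of the interval divided by $k$ (see [13]). In spectral density estimation, Bhattacharjee et al. [3] improve bounds of this type by first removing the largest atoms. For a log-normal sample, either type of bound needs $k$ to exceed order $\exp(\sigma\sqrt{2\log N})$. We show that the true threshold is the square root of this quantity.

Our upper bound adapts a device from the analysis of conjugate gradients, where polynomial zeros are placed on outlying eigenvalues [2, 19]. The main work is the lower bound. It rests on an inequality for polynomials of growing degree on an unbounded random sample. For compact supports, related estimates appear in work on the empirical Christoffel function [20].

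Section 2 defines the policies and identifies the ends of the family. Section 3 gives a sufficient number of moments for every nonnegative price distribution with a finite mean. Section 4 shows that, in the exponential example of [12], the protection offered by MPC is lost at the fourth moment. Section 5 assumes that the log-price has a log-concave density, and finds both the threshold and the order of magnitude of the remaining ambiguity. Under the same assumption, Section 6 shows that MPC is the limit below the threshold when the fourth moment is infinite.

## 2 Robust inventory control with $k$ moments

The merchant starts with stock $x_0$. At stage $t$ she observes the price $P_t$, sells $u_t\in[0,x_{t-1}]$, and keeps $x_t=x_{t-1}-u_t$. Her objective is to maximize
$$\mathbb E\Big[\sum_{t\ge1}\beta^{t-1}\big(P_tu_t-C(x_t)\big)\Big].$$
The following is assumed throughout.

**Assumption 1.** The prices are independent, with a common distribution $\mathbb P$ on $\mathbb R_+$ that has a finite mean. We have $x_0>0$ and $\beta\in(0,1)$. The cost $C$ is increasing, strictly convex and continuously differentiable, with $C(0)=0$ and derivative $c$.

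Let $q_1,\dots,q_N$ be independent samples from $\mathbb P$, with mean $\bar q$, empirical distribution $\mu_N$ and distribution function $F_N$. Let $\mathcal M_k$ be the set of distributions on $\mathbb R$ whose first $k$ moments equal those of $\mu_N$. The case $k=1$ is Proposition 9 of [12], so we take $k\ge2$.

Let $\mathcal G$ be the set of continuous concave functions on $[0,x_0]$ that vanish at $0$, with the supremum norm. We interpret $G(x)$ as the value of carrying stock $x$ into the next stage. For $G\in\mathcal G$ and a nonempty family $\mathcal A$ of distributions with $\sup_{\mathcal A}\mathbb E_\nu|P|<\infty$, define
$$V_G(x,p)=\max_{0\le w\le x}\{p(x-w)+G(w)\},\qquad \mathcal B_{\mathcal A}G(x)=-C(x)+\beta\inf_{\nu\in\mathcal A}\mathbb E_\nu V_G(x,P).$$

The function $V_G$ is concave in $x$. It satisfies $|V_G(x,p)-V_G(x',p)|\le|p||x-x'|+\omega(|x-x'|)$, where $\omega$ is the modulus of continuity of $G$. Hence $\mathcal B_{\mathcal A}$ maps $\mathcal G$ into itself, and it is a monotone $\beta$-contraction. Its fixed point $G_{\mathcal A}$ is strictly concave and can only decrease when $\mathcal A$ is enlarged. The robust policy keeps the unique maximizing $w$ in $V_{G_{\mathcal A}}$. This is equation (21) of [12] with $\mathcal A$ in place of $\mathcal M_1$. We write $G_k$ for $G_{\mathcal M_k}$.

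For a single distribution $\lambda$, let $r_\lambda(x)$ be the unique root $r$ of
$$\beta\,\mathbb E_\lambda\max\{P,r\}-r=c(x).$$
This root is continuous and decreasing in $x$. Substitution into the fixed-point equation shows that
$$G_\lambda(x)=\int_0^x r_\lambda(s)\,ds,\qquad V_{G_\lambda}(x,p)=xp+\int_0^x(r_\lambda(s)-p)_+\,ds. \tag{1}$$
The choices $\lambda=\mathbb P$, $\mu_N$ and $\delta_{\bar q}$ give the optimal, SAA and MPC policies, respectively. Writing $W$ for the Wasserstein-1 distance, the contraction property gives
$$\|G_{\mathcal A}-G_\lambda\|\le\frac{\beta}{1-\beta}\sup_x\Big|\inf_{\nu\in\mathcal A}(\mathbb E_\nu-\mathbb E_\lambda)V_{G_\lambda}(x,P)\Big|\le\frac{\beta x_0}{1-\beta}\sup_{\nu\in\mathcal A}W(\nu,\lambda). \tag{2}$$

**Proposition 1.** *The $k$-moment policy is MPC for $k\le3$ and SAA for $k\ge2N$.*

*Proof.* Let $s^2$ and $b$ be the second and third central sample moments. The case $s=0$ is trivial. Otherwise, for $\epsilon\in(0,1)$, take a two-point random variable $Z$ with moments $0$, $s^2/\epsilon$ and $b/\epsilon$. Mix the law of $\bar q+Z$, with weight $\epsilon$, and $\delta_{\bar q}$, with weight $1-\epsilon$. The result lies in $\mathcal M_3$ and has $\mathbb E|P-\bar q|\le s\sqrt\epsilon$. As $V_G(x,\cdot)$ is convex and Lipschitz, the infimum over $\mathcal M_k$ equals $V_G(x,\bar q)$ for $k\le3$.

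If $k\ge2N$, every $\nu\in\mathcal M_k$ gives zero mean to $\prod_i(p-q_i)^2$, so it is supported on the sample. Integrating the Lagrange polynomials then gives $\nu=\mu_N$. ∎

## 3 Out-of-sample performance

### 3.1 The value of a policy

Let $G\in\mathcal G$ be strictly concave, with right derivative $r$. Its policy sells the unit at height $x$ in the stock at the first price that is at least $r(x)$. By Fubini's theorem its out-of-sample value is
$$\bar V(G)=\int_0^{x_0}v_x(r(x))\,dx,\qquad v_x(r)=\frac{\mathbb E[P;P\ge r]-c(x)\mathbb P[P<r]}{1-\beta\,\mathbb P[P<r]},$$
as in Lemma 3 of [12]. The function $v_x(r)$ is bounded.

Put $r^*=r_{\mathbb P}(x)$. Then $v_x(r^*)=\mathbb E\max\{P,r^*\}$ and $\beta v_x(r^*)-c(x)=r^*$, which give
$$v_x(r^*)-v_x(r)=\frac{\mathbb E[(P-r^*)_+;P<r]+\mathbb E[(r^*-P)_+;P\ge r]}{1-\beta\,\mathbb P[P<r]}\in\Big[0,\frac{|r-r^*|}{1-\beta}\Big]. \tag{3}$$

The *regret* of $G$ is $\mathcal R(G)=\bar V(G_{\mathbb P})-\bar V(G)$. We call a sequence $k_N$ *consistent* if $\mathcal R(G_{k_N})\to0$ in probability. Our proofs bound the relevant quantities by Borel functions of the sample, so probabilities and expectations may be read as inner or outer ones.

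**Lemma 2.** *Let $G^n\in\mathcal G$ be strictly concave.*

*(a) If $G^n\to G_{\mathbb P}$, then $\mathcal R(G^n)\to0$. If $\mathbb P$ has no atoms and $G^n\to G_\lambda$, then $\bar V(G^n)\to\bar V(G_\lambda)$.*

*(b) Suppose that $\mathbb P$ has support $[p_0,\infty)$, that $x_1\in(0,x_0)$, and that $r_{\mathbb P}(x_1)>p_0$. If $\mathcal R(G^n)\to0$, then $\liminf G^n(x_1)\ge G_{\mathbb P}(x_1)$.*

*Proof.* (a) When concave functions converge to a differentiable limit, their derivatives converge at interior points. Apply dominated convergence, using (3) for the first claim and continuity of $v_x$ for the second.

(b) When $r^*>p_0$, the numerator in (3) is positive for $r\ne r^*$ and monotone on each side of $r^*$. So every subsequence has a further subsequence along which the derivatives $r^n(x)$ tend to $r_{\mathbb P}(x)$ for almost every $x$ with $r_{\mathbb P}(x)>p_0$. Some such $x$ exceeds $x_1$, so the decreasing functions $r^n$ are uniformly bounded below on $(0,x_1]$. Fatou's lemma completes the proof. ∎

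### 3.2 Comparing the $k$-moment policy and SAA

We use the Chebyshev–Markov–Stieltjes inequality in the following form [1, 15].

**Lemma 3.** *Let $\mu$ and $\nu$ be distributions on $\mathbb R$ with the same first $2n$ moments. If $S$ is a real polynomial of degree at most $n$ with $S(t)\ge1$, then $|F_\nu(t)-F_\mu(t)|\le\int S^2d\mu$.*

**Lemma 4.** *Let $m\ge1$ be an integer with $8m\le k$. Suppose that at most $m$ samples exceed $R>0$, and put $\rho=\sqrt R/m$. For $\nu\in\mathcal M_k$ and $0\le t\le R/2$,*
$$|F_\nu(t)-F_N(t)|\le4\int\min\Big\{1,\frac{\rho^4}{(\sqrt p-\sqrt t)^4}\Big\}\,d\mu_N(p), \tag{4}$$
$$\int_{-\infty}^t|F_\nu-F_N|\le22\rho\sqrt t+\rho^2/8. \tag{5}$$

*Proof.* Let $T_n$ be the Chebyshev polynomial of degree $n$, and put
$$g(s)=\Big(\frac{T_{2m+1}(u)}{(2m+1)u}\Big)^2,\qquad u=\frac{s}{2\sqrt R}.$$
This is an even polynomial of degree $4m$. It has $g(0)=1$ and $0\le g(s)\le\min\{1,\rho^2/s^2\}$ for $|s|\le2\sqrt R$. Hence
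$$S(p)=\big(g(\sqrt p-\sqrt t)+g(\sqrt p+\sqrt t)\big)\prod_{q_i>R}\Big(1-\frac{(p-t)^2}{(q_i-t)^2}\Big)$$
is a polynomial in $p$ of degree at most $4m$, with $S(t)\ge1$. The product vanishes at the samples above $R$ and lies in $[0,1]$ on $[0,R]$. Lemma 3 gives (4).

Integrating (4) over $[0,t]$ in the square-root variable gives at most $4\cdot2\sqrt t\cdot8\rho/3\le22\rho\sqrt t$. For the negative axis, consider the polynomial
$$\frac{\rho^2}{8}\,T_m(1-2p/R)^2\prod_{q_i>R}(1-p/q_i)^2.$$
It is at most $\rho^2/8$ at every sample. It dominates $(-p)_+$, because $T_m(1+u)^2\ge(1+m^2u)^2\ge4m^2u$ for $u\ge0$. Thus $\int_{-\infty}^0F_\nu=\mathbb E_\nu(-P)_+\le\rho^2/8$. ∎

Lemma 4 spends some moments on removing large samples and about $\sqrt R$ moments on resolving the rest. These two demands balance at
$$\kappa_N=\min\{s\ge1:\ N\,\mathbb P[P>s^2]\le s\}.$$
A finite mean gives $\mathbb P[P>p]=o(1/p)$, and hence $\kappa_N=o(N^{1/3})$.

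**Proposition 5.** *Under Assumption 1, if $k_N/\kappa_N\to\infty$ then $k_N$ is consistent. In particular, $k_N\ge N^{1/3}$ always suffices.*

*Proof.* Take $m=\lfloor k_N/8\rfloor$ and $R=k_N\kappa_N$, so that $R\to\infty$ and $\rho\to0$. The expected number of samples above $R$ is at most $\kappa_N=o(m)$. Also $r_{\mu_N}\le t:=\beta\bar q/(1-\beta)$, which is bounded in probability. So (5) holds at this $t$ with probability tending to 1.

All members of $\mathcal M_k$ have mean $\bar q$, and $\mathbb E_\nu(r-P)_+=\int_{-\infty}^rF_\nu$. By (1) and (2), therefore,
$$\|G_{k_N}-G_{\mu_N}\|\le\frac{\beta x_0}{1-\beta}\big(22\rho\sqrt t+\rho^2/8\big),$$
which tends to 0 in probability. Since $W(\mu_N,\mathbb P)\to0$ almost surely, (2) also gives $G_{\mu_N}\to G_{\mathbb P}$. Now apply Lemma 2(a). ∎

## 4 Exponential prices and the fourth moment

Proposition 8 of [12] shows that SAA has unbounded expected loss for exponential prices. One might hope that a small $k$ would improve on MPC while avoiding this failure. In fact the failure occurs as soon as $k$ exceeds 3.

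**Proposition 6.** *Let $P$ be exponential with mean 1, let $C(x)=x^2/2$ and $x_0=1$, and fix $N\ge2$. If $k\le3$, then $\mathbb E\bar V(G_k)\ge-2$ for all $\beta$. If $k\ge4$, then $\mathbb E\bar V(G_k)\to-\infty$ as $\beta\to1$.*

*Proof.* MPC sells everything at the first price above $\bar q$. Its expected storage cost is therefore at most $\frac12\mathbb Ee^{\bar q}=\frac12(1-1/N)^{-N}\le2$.

Now let $k\ge4$, and let $r$ be the right derivative of $G_k$. Since $G_k(x)\le G_{\mu_N}(x)\le x\max_iq_i$, concavity gives $r\le\max_iq_i$. The expected revenue is thus at most $1+\mathbb E\max_iq_i$. It remains to show that the expected storage cost diverges.

Consider samples with $q_1,\dots,q_{N-1}\le1$ and $q_N=q\ge N$, and put $b=\sqrt{2N}$. Every $\nu\in\mathcal M_4$ satisfies
$$\mathbb E_\nu[P^2(P-q)^2]\le q^2,\qquad\mathbb E_\nu P^2\ge q^2/N,\qquad\mathbb E_\nu P^4\le2q^4/N.$$
The first two bounds give $\mathbb E_\nu[P^2;P\ge q-b]\ge q^2/(2N)$. The Cauchy–Schwarz inequality then gives $\nu[P\ge q-b]\ge\theta:=1/(8N)$.

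Since $V_G(1,p)\ge\max\{G(1),p\}$, the fixed-point equation yields
$$G_k(1)\ge g_\beta:=\frac{\beta\theta(q-b)-1/2}{1-\beta+\beta\theta}.$$
By concavity, $r(1/2)\ge2\big(G_k(1)-G_k(1/2)\big)\ge2g_\beta-q$. As $\beta\to1$, the last expression tends to $q-2b-8N$.

At least half the stock is held until a price reaches $r(1/2)$. The expected storage cost given the sample therefore has lower limit at least $\frac18(e^{q-2b-8N}-1)$. The integral of this against $e^{-q}dq$ is infinite, and Fatou's lemma gives the result. ∎

## 5 Log-normal and other heavy-tailed prices

To show that Proposition 5 is sharp, we need some regularity.

**Assumption 2.** The logarithm of the price has a log-concave density.

This covers the triangular, exponential and log-normal examples of [12], as well as Weibull and Pareto prices. Let $f$ be the price density and $p_0$ the lower end of its support. Write $pf(p)=e^{-\vartheta(\log p)}$, with $\vartheta$ convex. *Krein's integral* is
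$$I=\int_{p_0+1}^\infty\log_+\!\big(1/f(p)\big)\,p^{-3/2}\,dp,$$
which is infinite when the support is bounded.

Suppose that the support is unbounded. Then $f$ is positive and continuous on $(p_0,\infty)$, and $pf(p)$ is bounded and unimodal. Also $\kappa_N\to\infty$, with $N\,\mathbb P[P>\kappa_N^2]=\kappa_N$ for large $N$. Since the mean is finite, the slope of $\vartheta$ eventually exceeds 1, so $p^2f(p)$ is eventually decreasing. For $R$ large and $U\ge R$, this gives
$$Rf(R)\ge\mathbb P[P>R]\ge(U/R)\,\mathbb P[P>U]. \tag{6}$$

### 5.1 An inequality for polynomials

Write $\|Q\|_N=\int|Q|\,d\mu_N$ and $\operatorname{sinc}z=(\sin z)/z$. We use three classical facts (see [4]).

- **(A)** An entire function $\varphi$ of exponential type at most $\tau$, with $|\varphi|\le M$ on $\mathbb R$, satisfies $|\varphi(z)|\le Me^{\tau|\operatorname{Im}z|}$, and $|\varphi^{(n)}|\le\tau^nM$ on $\mathbb R$.
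- **(B)** A polynomial of degree at most $D$ that is bounded by 1 on the segment $[-iL,iL]$ is bounded by $(3|y|/L)^D$ at real $y$ with $|y|\ge L$.
- **(C)** An entire function of exponential type zero that is integrable on $\mathbb R$ vanishes identically.

The next lemma shows that a polynomial that is small on the sample is controlled in the whole complex plane. The multiplier is Ingham's [9]. The idea of bounding an entire function by its values on a sufficiently dense set goes back to Cartwright and to Duffin and Schaeffer [7]. Here that set is finite and random, and it has gaps.

**Lemma 7.** *Suppose that Assumptions 1 and 2 hold and $I<\infty$. For each $K\ge1$ there is $\eta>0$ with the following property. Fix $p_1>p_0$, $y_0\ge0$ and $\zeta\in(0,1]$. Let $U=U_N\to\infty$, and let the integers $d=d_N$ satisfy*
$$\zeta\sqrt U\le d\le\min\{\sqrt N,\ KN\,\mathbb P[P>U]\}.$$
*Put $L=\eta\sqrt U$, $D=2d+1$ and $\tau=3D/L$.*

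*There are a constant $B$ and an entire function $\Lambda$, both independent of $N$, with $\Lambda(0)=1$, $\Lambda(y_0)>0$ and $|\Lambda(z)|\le e^{\zeta|\operatorname{Im}z|}$, such that the following holds with probability tending to 1. For every real polynomial $Q$ of degree at most $d$, the function*
$$\varphi(z)=z\,Q(p_1+z^2)\,\Lambda(z)\,\psi(z),\qquad\psi(z)=\operatorname{sinc}\big((z-y_0)/L\big)^{2D},$$
*satisfies $|\varphi(z)|\le B\tau e^{\tau|\operatorname{Im}z|}\|Q\|_N$ for all complex $z$.*

*Proof.* We take $\eta\le1/800$, and $N$ large throughout. Then $\zeta\le D/L$, so $\varphi$ will have type at most $\zeta+2D/L\le\tau$.

*Step 1: the multiplier.* For $y\ge0$, let $\underline f(y)$ be the minimum of $f$ on $[p_1,p_1+(y+1/\zeta)^2]$. This is nonincreasing in $y$, and for large $y$ it is attained at the right endpoint. Put $n_j=\lceil\log_+(1/\underline f(2^{j+1}))\rceil$. Since $I<\infty$, we have $\sum_jn_j2^{-j}<\infty$. Choose $j_0$ with $2^{j_0}>y_0$ and $e\sum_{j\ge j_0}n_j2^{-j}\le\zeta$, and define
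$$\Lambda(z)=\prod_{j\ge j_0}\operatorname{sinc}(ez/2^j)^{n_j}.$$
This function is even, has the stated properties, and is at least 1 on the imaginary axis. On $[2^j,2^{j+1}]$ its $j$th factor has modulus at most $e^{-n_j}$. Hence $|\Lambda(y)|\le B_0\underline f(y)$ for all $y\ge0$ and some constant $B_0$.

*Step 2: locating the maximum.* The function $\varphi$ is real on $\mathbb R$ and tends to 0 at infinity. Let $M=\max_{\mathbb R}|\varphi|$, which we may assume is positive.

The identity $|\sin(u+iv)|^2=\sin^2u+\sinh^2v$ gives $|\psi(is)|\ge\operatorname{sinc}(y_0/L)^{2D}\ge e^{-D}$ for real $s$. By (A), the polynomial $zQ(p_1+z^2)$ is therefore bounded by $Me^{4D}$ on $[-iL,iL]$. For real $|y|\ge L$ we have $\psi(y)\le(2L/|y|)^{2D}$, so (B) gives
$$|\varphi(y)|\le M\,(12e^4L/|y|)^D.$$
The maximum is thus attained at a point $y^*$ with $|y^*|\le700L$.

*Step 3: where the samples lie.* Put
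$$a=\frac1{25\tau},\qquad J=\frac{750L}{a}=56250D,\qquad R=(800L)^2.$$
Then $a\le1/\zeta$ and $J\to\infty$. Also $Na^2\to\infty$, because $d\le\sqrt N$. By (6),
$$NRf(R)\ge\frac{d}{K(800\eta)^2}.$$
We fix $\eta$, depending only on $K$, so that this is at least $96J$.

For $1\le j\le J$, *cell* $j$ is the interval $(ja,(j+1)a]$. Let $\pi_j$ be the probability that $P>p_1$ and $\sqrt{P-p_1}$ lies in this cell. The corresponding prices all lie in $[p_1,R]$, where $pf(p)\ge Rf(R)$.

Put $Y=\max\{2y_0,\sqrt{p_1}\}$. If $ja\le Y$, then $N\pi_j\ge bjNa^2$ for a constant $b>0$, since $f$ is bounded below on compact subsets of $(p_0,\infty)$. If $ja>Y$, then
$$N\pi_j\ge NRf(R)\,\frac{(2j+1)a^2}{p_1+(j+1)^2a^2}\ge\frac{NRf(R)}{4j}\ge\frac{24J}{j}.$$

Call cell $j$ *full* if it receives at least $N\pi_j/2$ samples. By Chernoff's bound it fails to be full with probability at most $e^{-N\pi_j/8}\le e^{-3}$. Put $Z=y_0+aJ^{3/4}$ and $n=\lceil J^{1/4}\rceil$. We claim that, with probability tending to 1:

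1. every cell with $ja\le Z$ is full;
2. among any $4n$ consecutive cells, at least $2n$ are full.

A cell in the first statement has $ja\le Y$ or $j\le2J^{3/4}$. So that statement fails with probability at most $\sum_{j\ge1}e^{-bjNa^2/8}+Je^{-J^{1/4}}\to0$.

Multinomial counts are negatively associated [11], so any $2n$ specified cells all fail to be full with probability at most $e^{-6n}$. The second statement therefore fails with probability at most $J2^{4n}e^{-6n}\to0$.

Neither statement involves $Q$. Assume both from now on.

*Step 4: interpolation.* A full cell contains a point $y=\sqrt{q_i-p_1}$ with $|Q(q_i)|\le2\|Q\|_N/\pi_j$. Since $\pi_j\ge(2j+1)a^2\underline f(y)\ge ay\underline f(y)$, Step 1 gives
$$|\varphi(\pm y)|\le H\psi(\pm y),\qquad H:=50B_0\tau\|Q\|_N. \tag{7}$$
Call these points $\pm y$ *nodes*.

If $|y^*|\le Z$, there is a node within $2a$ of $y^*$. By (A), $M(1-2a\tau)\le H$, and so $M\le2H$.

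If $|y^*|>Z$, take $4n$ consecutive cells, starting with the one containing $|y^*|$. By Step 2 their indices are at most $J$. Using every second full cell, choose $n$ nodes $y_1<\dots<y_n$ with the sign of $y^*$. They are at least $a$ apart, and they lie with $y^*$ in an interval of length $4na$.

The Lagrange basis polynomials for these nodes have absolute values at $y^*$ summing to at most
$$\sum_{i=1}^n\frac{(4n)^{n-1}}{(i-1)!\,(n-i)!}=\frac{(8n)^{n-1}}{(n-1)!}\le(8e)^n.$$
By (A), the interpolation remainder is at most $M(4na\tau)^n/n!\le M(4e/25)^n\le M/2$. Hence
$$M\le2(8e)^n\max_i|\varphi(y_i)|.$$

These nodes satisfy $|y_i-y_0|\ge a(J^{3/4}-1)\ge LJ^{-1/4}$. For real $u$ we have $|\operatorname{sinc}u|\le\exp(-\min\{u^2,1\}/6)$, so $\psi(y_i)\le\exp(-DJ^{-1/2}/3)$. This exponent is of order $J^{1/2}$, while $n$ is of order $J^{1/4}$. Thus $(8e)^n\psi(y_i)\le1$, and (7) again gives $M\le2H$.

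The lemma follows from (A), with $B=100B_0$. ∎

**Lemma 8.** *Suppose that Assumptions 1 and 2 hold, $I<\infty$, and $k_N=O(\kappa_N)$. There are sets $\Omega_N$ of samples, with probabilities tending to 1, that have the following properties. Take any sequence of samples from these sets, with $N\to\infty$ along a subsequence.*

*(a) $W(\mu_N,\mathbb P)\to0$.*

*(b) If $Q_N$ are real polynomials of degree at most $k_N$ with $\|Q_N\|_N$ bounded, then a subsequence converges locally uniformly on $\mathbb C$ to an entire function $Q\in L^1(\mathbb P)$.*

*(c) If $k_N=o(\kappa_N)$, then $\Phi(z)=Q(p_0+1+z^2)$ has exponential type zero.*

*Proof.* For (a), require $W(\mu_N,\mathbb P)\le\epsilon_N$, where $\epsilon_N\to0$ sufficiently slowly.

For (b), let $k_N\le K\kappa_N$ with $K\ge1$. Require also the event of Lemma 7 with constant $2K$ and
$$p_1=p_0+1,\qquad y_0=0,\qquad\zeta=1,\qquad U=\kappa_N^2,\qquad d=\lceil K\kappa_N\rceil.$$
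Here $\tau$ is bounded. Since $D/L^2\to0$, we have $\psi\to1$ locally uniformly. So $Q_N(p_1+z^2)$ is uniformly bounded on each circle about the origin that avoids the zeros of $\Lambda$. The maximum principle and Montel's theorem give the limit $Q$. By (a), $\int_0^A|Q|\,d\mathbb P\le\sup_N\|Q_N\|_N$ for every $A$.

For (c), require in addition the events of Lemma 7 with constant 2, $\zeta=1/l$ and $d=\lceil\zeta\kappa_N\rceil$, for all integers $l\le l_N$, where $l_N\to\infty$ sufficiently slowly. The number $\eta$ does not depend on $l$. For each $l$, passing to the limit gives
$$|z\Lambda(z)\Phi(z)|\le B'e^{6\zeta|z|/\eta}.$$
By Jensen's formula, the mean of $\log_+(1/|\Lambda|)$ over $|z|=s$ is at most $\zeta s$. The mean of $\log_+|\Phi|$ is therefore at most $(1+6/\eta)\zeta s+O(1)$. By Poisson's inequality, three times this bounds $\log|\Phi|$ on $|z|=s/2$. As $\zeta$ is arbitrarily small, $\Phi$ has type zero. ∎

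### 5.2 The number of moments required

The condition $\beta\mathbb E[P]-c(0)>p_0$ below is equivalent to $r_{\mathbb P}(0)>p_0$. If it fails, it is optimal to sell the whole stock at the first price.

**Proposition 9.** *Suppose that Assumptions 1 and 2 hold.*

*(a) If $I=\infty$, then every sequence $k_N\to\infty$ is consistent.*

*(b) If $I<\infty$ and $\beta\mathbb E[P]-c(0)>p_0$, then $k_N$ is consistent if and only if $k_N/\kappa_N\to\infty$. Moreover, if $k_N=O(\kappa_N)$, there is $\epsilon>0$ such that $\mathcal R(G_{k_N})\ge\epsilon$ with probability tending to 1.*

*Proof.* (a) We first check that $\mathbb P$ is determined by its moments, which is essentially a result of Lin [14]. This is standard for bounded support. Otherwise, choose $s_*$ beyond which the right derivative $\vartheta'$ is nonnegative. The condition $I=\infty$ gives $\int_{s_*}^\infty\vartheta'(s)e^{-s/2}ds=\infty$, so $\vartheta'$ is unbounded.

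Let $s_n=\inf\{s\ge s_*:\vartheta'(s)\ge n+1\}$. Splitting the moment integral at $s_n$ gives $\mathbb EP^n\le(1+e^{-\vartheta(s_*)})e^{ns_n}$, while
$$2\sum_{n\ge1}e^{-s_n/2}\ge\int_{s_*}^\infty(\vartheta'(s)-2)e^{-s/2}ds=\infty.$$
So Carleman's condition $\sum_n(\mathbb EP^n)^{-1/(2n)}=\infty$ holds, and $\mathbb P$ is determined by its moments among distributions on $\mathbb R_+$. Since it has no atom at zero, it is also determined among distributions on $\mathbb R$ [5].

Almost surely, every sample moment converges. By the method of moments, any choice of $\nu_N\in\mathcal M_{k_N}$ then converges weakly to $\mathbb P$. The second moments are bounded, so $W(\nu_N,\mathbb P)\to0$. Now use (2) and Lemma 2(a).

(b) Sufficiency is Proposition 5. Necessity follows from the final assertion by passing to a subsequence. Suppose that this assertion fails. Then there is a sequence of samples from the sets $\Omega_N$ of Lemma 8 along which $\mathcal R(G_{k_N})\to0$.

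Choose $x_1\in(0,x_0)$ with $r_{\mathbb P}(x_1)>p_0$, and put
$$h(p)=\int_0^{x_1}(r_{\mathbb P}(s)-p)_+\,ds,\qquad e_N=\min_{\deg Q\le k_N}\|h-Q\|_N.$$
By the Hahn–Banach theorem, there is a function $g$ on the sample with $|g|\le1$ and $\int gh\,d\mu_N=e_N$, which is orthogonal to all polynomials of degree at most $k_N$. Hence $\nu=(1-g)\mu_N$ belongs to $\mathcal M_{k_N}$.

Since $G_{k_N}\le G_{\mu_N}=G_{\mathbb P}+o(1)$, equation (1) gives
$$G_{k_N}(x_1)\le-C(x_1)+\beta\big(x_1\bar q+\mathbb E_\nu h\big)+o(1)=G_{\mathbb P}(x_1)-\beta e_N+o(1).$$
Lemma 2(b) now forces $e_N\to0$.

The best approximations $Q_N$ to $h$ therefore have bounded norms. By Lemma 8, a subsequence converges to an entire function $Q$, and $\int_0^A|h-Q|\,d\mathbb P=0$ for every $A$. So $Q=h$ on $(p_0,\infty)$. But $h$ is positive below $r_{\mathbb P}(0)$ and zero above it, which is impossible for an entire function. ∎

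Solving the equation for $\kappa_N$ gives the following examples. The last three rows assume $\beta\mathbb E[P]-c(0)>p_0$, and $\gg$ means that the ratio tends to infinity.

| Price distribution | $k_N$ is consistent |
|---|---|
| Triangular, exponential, or Weibull with shape $\gamma\ge1/2$ | whenever $k_N\to\infty$ |
| Weibull with shape $\gamma<1/2$ | iff $k_N\gg(\log N)^{1/(2\gamma)}$ |
| Log-normal with log-variance $\sigma^2$ | iff $k_N\gg\exp\big(\sigma\sqrt{(\log N)/2}\big)$ |
| Pareto with index $\alpha>1$ | iff $k_N\gg N^{1/(2\alpha+1)}$ |

For the log-normal row, let $z$ be the standardized value of $\log\kappa_N^2$. Then $(z+\sigma/2)^2=2\log N+O(\log\log N)$, so $z=\sqrt{2\log N}-\sigma/2+o(1)$. Letting $\alpha\downarrow1$ in the last row shows that the exponent $1/3$ in Proposition 5 cannot be lowered.

The distribution $\nu$ in the proof only reweights the sample, with no weight above $2/N$. Proposition 9 therefore holds for every ambiguity set that lies between these reweightings and $\mathcal M_k$. Restricting the adversary to nonnegative prices, or even to the observed prices, does not move the threshold.

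### 5.3 The size of the ambiguity set

Lemma 7 also gives a rate beyond the threshold. Fix $p_0<t_1<t_2$, and measure the remaining ambiguity by
$$\Delta_N=\sup_{\nu\in\mathcal M_{k_N}}\ \sup_{t_1\le t\le t_2}|F_\nu(t)-F_N(t)|.$$

**Proposition 10.** *Suppose that Assumptions 1 and 2 hold, $I<\infty$, and $2\le k_N\le\sqrt N$. Define $U_N$ by $N\,\mathbb P[P>U_N]=k_N$, and put*
$$\rho_N=\min\{1,\ \sqrt{U_N}/k_N\}.$$
*There is a constant $B$ such that $\rho_N/B\le\Delta_N\le B\rho_N$ with probability tending to 1.*

*Proof.* For the upper bound we may assume $k_N>\sqrt{U_N}$, so that $k_N\to\infty$. Take $m=\lfloor k_N/8\rfloor$ and $R=32U_N$. By (6), the expected number of samples above $R$ is at most $k_N/32$. So (4) applies with probability tending to 1, with $\rho=O(\rho_N)$.

The integrand in (4) is unimodal and takes values in $[0,1]$. Replacing $\mu_N$ by $\mathbb P$ therefore changes the integral by at most $2\sup|F_N-F_{\mathbb P}|$. This is $O(N^{-1/2})=o(\rho_N)$ in probability. Since $pf(p)$ is bounded, $\mathbb P[|\sqrt P-\sqrt t|\le s]=O(s)$ uniformly for $t\in[t_1,t_2]$. The integral with respect to $\mathbb P$ is thus $O(\rho)$.

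For the lower bound, fix $t\in(t_1,t_2)$. Apply Lemma 7 with $K=2$, $\zeta=1$, $p_1=t_1$, $y_0=\sqrt{t-t_1}$, and
$$U=\min\{U_N,\kappa_N^2\},\qquad d=\max\{k_N,\lceil\kappa_N\rceil\}.$$
Its hypotheses hold because $N\,\mathbb P[P>U]=\max\{k_N,\kappa_N\}$. Since $k_N\le\kappa_N$ exactly when $U_N\ge\kappa_N^2$, we have $\tau=O(1/\rho_N)$.

Taking $z=y_0$ gives $|Q(t)|\le\Gamma\|Q\|_N$ for all $Q$ of degree at most $k_N$, with $\Gamma=O(1/\rho_N)$. By the Hahn–Banach theorem, $Q(t)=\int Qg\,d\mu_N$ for some $g$ with $|g|\le\Gamma$. Then
$$\nu=(1-g/\Gamma)\mu_N+\delta_t/\Gamma$$
belongs to $\mathcal M_{k_N}$. Almost surely $t$ is not a sample, so $F_\nu-F_N$ jumps by $1/\Gamma$ at $t$. Hence $\Delta_N\ge1/(2\Gamma)$. ∎

## 6 MPC as the limit below the threshold

Proposition 9 leaves open the possibility that a growing number of moments below the threshold recovers part of the advantage of SAA. When the fourth moment is infinite, it recovers none.

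**Proposition 11.** *Suppose that Assumptions 1 and 2 hold, $\mathbb EP^4=\infty$, and $k_N=o(\kappa_N)$. Then $\|G_{k_N}-G_{\delta_{\bar q}}\|\to0$ and $\bar V(G_{k_N})-\bar V(G_{\delta_{\bar q}})\to0$ in probability.*

*Proof.* The slope of $\vartheta$ never exceeds 4, so $f(p)\ge bp^{-5}$ for large $p$ and some $b>0$. In particular, $I<\infty$. Let $\lambda=\delta_{\mathbb EP}$. By (2), $G_{\delta_{\bar q}}\to G_\lambda$. By Lemma 2(a), it is then enough to prove that $G_{k_N}\to G_\lambda$.

Put $h(p)=\int_0^{x_0}(r_\lambda(s)-p)_+ds$. For $\nu\in\mathcal M_{k_N}$, equation (1) and Jensen's inequality give
$$0\le\mathbb E_\nu V_{G_\lambda}(x,P)-V_{G_\lambda}(x,\bar q)\le\mathbb E_\nu h-h(\bar q)\qquad\text{for all }x\in[0,x_0].$$
By (2), it therefore suffices to show that
$$\limsup_N\ \inf_{\nu\in\mathcal M_{k_N}}\mathbb E_\nu h\le h(\mathbb EP) \tag{8}$$
along every sequence of samples from the sets $\Omega_N$. We may assume that each sample consists of distinct points.

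We use moment duality [10]. The infimum of $\int h\,d\nu$ over nonnegative measures with prescribed moments of orders $0,\dots,k_N$ is a finite sublinear function on the moment cone. Since $N>k_N$, the moment vector of $\mu_N$ is interior to this cone. A subgradient there is a polynomial $Q_N$ of degree at most $k_N$ satisfying
$$Q_N\le h\ \text{ on }\mathbb R,\qquad\int Q_N\,d\mu_N=\inf_{\nu\in\mathcal M_{k_N}}\mathbb E_\nu h\ge0.$$
Hence $\|Q_N\|_N\le2h(0)$. Take a subsequence realizing the upper limit in (8), and let $Q\le h$ be a limit supplied by Lemma 8. Fatou's lemma, applied to $h-Q_N\ge0$, shows that this upper limit is at most $\mathbb EQ(P)$.

Since $Q\in L^1(\mathbb P)$, the function $\Phi$ of Lemma 8 satisfies $\int_{\mathbb R}|\Phi(y)|(1+|y|)^{-9}dy<\infty$. If $\Phi$ has infinitely many zeros, then dividing out nine of them and using (C) gives $\Phi=0$. Otherwise Hadamard's theorem shows that $\Phi$, having type zero, is a polynomial.

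So $Q$ is a polynomial, and its degree is at most 3 because $\mathbb EP^4=\infty$. It lies below $h$, which grows at most linearly, so $Q$ is concave. Therefore $\mathbb EQ(P)\le Q(\mathbb EP)\le h(\mathbb EP)$, which proves (8). ∎

## 7 Conclusions

MPC and SAA are the ends of a family of robust policies indexed by the number of sample moments that are trusted. In the exponential example of [12], the protection against unbounded expected loss ends at the fourth moment. Asymptotic optimality can require many more moments. When the log-price has a log-concave density, Krein's integral is finite, and storage is sometimes worthwhile, it is attained exactly when $k/\kappa_N\to\infty$. For log-normal prices this threshold is larger than every power of $\log N$ and smaller than every power of $N$.

We have not identified the limiting policy below the threshold when the fourth moment is finite. The two-sided rate in Proposition 10 concerns the ambiguity set, and the exact rate of the regret remains open.

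## References

[1] N. I. Akhiezer. *The Classical Moment Problem*. Oliver and Boyd, 1965.

[2] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik* 48, 1986.

[3] R. Bhattacharjee, R. Jayaram, C. Musco, C. Musco and A. Ray. Improved spectral density estimation via explicit and implicit deflation. arXiv:2410.21690.

[4] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[5] T. S. Chihara. On indeterminate Hamburger moment problems. *Pacific Journal of Mathematics* 27, 1968.

[6] A. Cristi, M. Russo and J. Zhang. Moment ambiguity and the limits of robust stochastic optimization. arXiv:2609.31090.

[7] R. J. Duffin and A. C. Schaeffer. Power series with bounded coefficients. *American Journal of Mathematics* 67, 1945.

[8] C. C. Heyde. On a property of the lognormal distribution. *Journal of the Royal Statistical Society B* 25, 1963.

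[9] A. E. Ingham. A note on Fourier transforms. *Journal of the London Mathematical Society* 9, 1934.

[10] K. Isii. On sharpness of Tchebycheff-type inequalities. *Annals of the Institute of Statistical Mathematics* 14, 1962.

[11] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics* 11, 1983.

[12] D. S. T. Keehan, A. B. Philpott and E. J. Anderson. On the out-of-sample performance of stochastic dynamic programming and model predictive control. arXiv:2506.23097. Result and equation numbers refer to the earlier preprint version devoted to the inventory problem.

[13] W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics* 45, 2017.

[14] G. D. Lin. On the moment problems. *Statistics and Probability Letters* 35, 1997.

[15] B. G. Lindsay and P. Basak. Moments determine the tail of a distribution (but not much else). *The American Statistician* 54, 2000.

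[16] N. Megow, C. Stein and J. Verschae. Distributionally robust search: the power of information and the limits of moments. arXiv:2611.04559.

[17] S. Mehrotra and D. Papp. A cutting surface algorithm for semi-infinite convex programming with an application to moment robust optimization. *SIAM Journal on Optimization* 24, 2014.

[18] H. Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press, 1958.

[19] D. A. Spielman and J. Woo. A note on preconditioning by low-stretch spanning trees. arXiv:0903.2816.

[20] M. T. Vu, F. Bachoc and E. Pauwels. Rate of convergence for geometric inference based on the empirical Christoffel function. arXiv:1910.14458.
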